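\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\T}{^{\rm T}}
\newcommand{\inv}{^{-1}}
\newcommand{\hs}[1]{\|#1\|_{\rm HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\LARGE Few-shot principal component analysis for Gaussian processes: how many sample paths per task are needed}
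\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}
Principal component analysis for Gaussian processes (GP-PCA) assumes that the GPs of many tasks lie on an unknown $L$-dimensional e-flat subspace. This paper asks whether that subspace can be recovered when each task supplies only $n$ independent sample paths and the task distribution is unknown. We consider GPs equivalent to a common prior, with uniformly bounded covariance parameters and with means that have a finite third moment across tasks. In this class, three paths per task identify the subspace for every $L$, also in infinite dimension, and two paths do not in general. If the means are also bounded and the task distribution is nondegenerate, the identification is Lipschitz up to a logarithmic factor, uniformly in the ambient dimension. Three paths then attain the minimax rate over Sobolev classes up to logarithms. In the same bounded setting there is a second threshold at $n\asymp\sqrt L$. With $n\ge C\sqrt L$, the logarithm disappears and the constant is polynomial in $L$. The first property fails for $n\le c\sqrt L$, and the second fails for $n\le L^{1/2-\alpha}$ with any fixed $\alpha>0$.

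\section{Introduction}

Meta-learning rests on the hope that many small datasets reveal a structure that none of them reveals alone. \citet{Ishibashi2021} proposed such a structure for Gaussian processes (GPs). Each task has its own mean function and covariance function, and the tasks lie on a low-dimensional e-flat subspace, that is, an affine subspace of natural parameters. Their method, GP-PCA, fits the subspace to one estimated GP per task, and their theorem reduces this fit to finite dimension.

The statistical question behind the method remains. If every task has only a few samples, is the subspace determined by the data at all? The difficulty is that e-flatness is linear in the \emph{inverse} covariance. On $N$ inputs, the sample covariance of a task is singular until the task has more than $N$ samples, and for a GP, $N$ is arbitrarily large. Moreover, each new task brings a new unknown weight vector, so adding tasks need not remove the bias~\citep{Neyman1948}.

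We answer the question in the following model. The GPs of $I$ tasks are drawn from an unknown distribution on an unknown $L$-dimensional e-flat subspace, and we observe $n$ independent paths of each. This differs from the regression experiments of \citet{Ishibashi2021}, where a task is a single function observed with noise. Our results show that repeated paths cannot be avoided in general when covariances vary between tasks. All GPs are assumed to be equivalent to a common prior and to have uniformly bounded covariance parameters.

We find two thresholds. The first is $n=3$. If the means have a finite third moment across tasks, three paths identify the subspace, whatever $L$ and $N$ are. An example with normally distributed means shows that two paths do not (Theorem~\ref{th_id}). For bounded means and nondegenerate task distributions, three paths give a stability bound that is independent of $N$ and linear up to a logarithmic factor (Theorem~\ref{th_stab}). The second threshold is $n\asymp\sqrt L$. Above it, the bound is linear and its constant is polynomial in $L$. Neither property can be obtained with a smaller power of $L$ (Theorem~\ref{th_low}). The stability bounds give convergence rates with no smoothness assumption on the task distribution (Theorem~\ref{th_rate}).

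Section~2 describes the model and compares our approach with earlier ones. Section~3 states and proves the two thresholds. Section~4 gives an estimator and its rates, and Section~5 concludes. The lemmas are proved in the appendices.

\section{Conventional few-shot subspace estimation and our approach}

\subsection{GPs with a common prior}

We represent a path by its coefficients $x\in\R^N$, $1\le N\le\infty$, in an expansion that makes the prior the standard Gaussian measure $\gamma$. Let $\cH$ be the Hilbert space of pairs $\xi=(b,U)$, where $b$ is a square-summable vector, $U$ is a symmetric Hilbert--Schmidt matrix, and $|\xi|^2=|b|^2+\hs U^2$. Put
\[
Q_\xi(x)=\ip bx+\tfrac12\sum_{i,j}U_{ij}(x_ix_j-\delta_{ij}),\qquad p_\xi=\exp(Q_\xi-\psi(\xi)).
\]
When $\vI-U\succ0$, $p_\xi$ is the density with respect to $\gamma$ of the GP with covariance $\Sigma=(\vI-U)\inv$ and mean $\mu=\Sigma b$. By the Feldman--H\'ajek theorem, these are exactly the GPs equivalent to the prior. The parameter $\xi$ is the e-coordinate, and an e-flat subspace is an affine subspace of $\cH$. The space of posteriors of \citet{Ishibashi2021} is the case $N<\infty$, with $x$ the whitened vector of function values at the $N$ inputs.

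For $R,B\ge2$ we use the convex set
\[
\cK_{R,B}=\{(b,U):\ \hs U\le R,\ \ \vI-U\succeq R\inv\vI,\ \ |b|\le B\}.
\]
Throughout, $C$ denotes absolute constants and $\|\cdot\|$ the operator norm. The constants $c_*,C_*>0$ may depend on the parameters indicated, but never on $N$. On $\cK_{R,B}$, the Gaussian moment formulas give
\begin{equation}
\frac{\vI}{2R}\preceq\Sigma\preceq R\vI,\quad|\mu|\le RB,\quad\hs{\Sigma-\vI}\le R^2,\quad \E_\xi Q_\zeta^2\le(RB)^C|\zeta|^2
\label{eq_basic}
\end{equation}
for all $\zeta\in\cH$. The Hessian of $\psi$ is the covariance of $Q$. Hence Pinsker's inequality bounds the total variation distance between the laws of $n$ paths:
\begin{equation}
{\rm TV}(p_\xi^{\otimes n},p_{\xi'}^{\otimes n})\le\sqrt n\,(RB)^C|\xi-\xi'|,\qquad \xi,\xi'\in\cK_{R,B}.
\label{eq_tv}
\end{equation}

\subsection{Conventional few-shot subspace estimation}

When only the mean depends on the task, one sample gives an unbiased estimate of the task parameter. The product of two such estimates has the shared subspace as the range of its expectation. Moment methods for linear meta-learning use this principle or close variants~\citep{Kong2020,Tripuraneni2021}, and \citet{Cai2026} give sharp rates. The same argument finds an m-flat subspace of GPs from two paths, because m-coordinates are expectations. It does not apply to e-coordinates.

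For e-flat subspaces, e-PCA fits a weight vector to every task~\citep{Collins2001,Akaho2004}. \citet{Sajama2004} fit an unknown distribution of weights instead, which recovers the subspace when the model is identifiable. Identifying the whole mixing distribution is a stronger requirement than we need. For unrestricted Gaussian tasks, the usual Laplace transform argument takes $N+1$ samples per task.

\subsection{Our approach}

Multiplying the task distribution by a positive weight $\chi(\xi)$ does not change its affine hull. It is therefore enough to estimate $\chi(\xi)(1,\xi)$ without bias, for some weight that we need not know.

A single centered path achieves this up to an exponentially small error. The Hessian of a centered Gaussian density at the origin is minus the precision matrix times the density. The origin cannot be reached by data when $N$ is large, so we use this fact in a bounded number of directions only. The remaining directions are recovered by integration by parts. Two centered paths then give second moments, and a third path accounts for the mean.

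\section{The number of paths needed for GP-PCA}

\subsection{Definitions and theorems}

\begin{definition}
For a task distribution $\pi$, let $\cM(\pi)$ be the smallest affine subspace of $\cH$ that carries $\pi$, and let $\PP^n_\pi$ be the law with density $\int p_\xi^{\otimes n}d\pi(\xi)$. We call $\pi$ \emph{admissible} if $\dim\cM(\pi)<\infty$, $\pi$ is carried by $\bigcup_B\cK_{R,B}$ for some $R$, and $\int|b|^3d\pi<\infty$.
\end{definition}

\begin{definition}
Write $\bar\xi=(1,\xi)\in\R\oplus\cH$. The \emph{lift} of an affine subspace $\cM$ is the span of $\{\bar\xi:\xi\in\cM\}$, and $\Pi_\cM$ is the orthogonal projection onto it. Put $d(\cM,\cM')=\|\Pi_\cM-\Pi_{\cM'}\|$. For $L\ge1$, $R\ge2$ and $0<\lambda\le1$, the class $\cP(L,R,\lambda)$ consists of all $\pi$ on $\cK_{R,R}$ such that
\[
\dim\cM(\pi)\le L,\qquad\int\bar\xi\otimes\bar\xi\,d\pi\succeq\lambda\Pi_{\cM(\pi)}.
\]
\end{definition}

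We abbreviate $d(\cM(\pi),\cM(\pi'))$ to $d(\pi,\pi')$ and ${\rm TV}(\PP^n_\pi,\PP^n_{\pi'})$ to $\Delta_n$. Note that $d\le1$, and that $d<1$ forces equal dimensions.

\begin{theorem}\label{th_id}
\begin{enumerate}
\item[(i)] For every $N\le\infty$, if $\pi,\pi'$ are admissible and $\PP^3_\pi=\PP^3_{\pi'}$, then $\cM(\pi)=\cM(\pi')$.
\item[(ii)] For every $N\ge2$, there are admissible $\pi,\pi'$ with $\PP^2_\pi=\PP^2_{\pi'}$ whose subspaces are distinct and four-dimensional.
\end{enumerate}
Among admissible distributions of centered tasks $(b=0)$, two paths identify the subspace and one path does not in general.
\end{theorem}

For $N<\infty$, every affine constraint shared by the tasks is thus identified from three paths. An example is a common pattern of zeros in the precision matrices. For $N<\infty$ the theorem also holds under additive Gaussian noise of known covariance, since Gaussian convolution is injective.

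\begin{theorem}\label{th_stab}
Let $N\le\infty$ and $\pi,\pi'\in\cP(L,R,\lambda)$.
\begin{enumerate}
\item[(i)] $d(\pi,\pi')\le C_*\Delta_3\log^{C_*}(e/\Delta_3)$, where $C_*=C_*(L,R,\lambda)$.
\item[(ii)] There is an absolute constant $C_0$ such that $d(\pi,\pi')\le\lambda\inv(LR)^C\Delta_n$ whenever $n\ge C_0\sqrt L$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th_low}
\begin{enumerate}
\item[(i)] Let $n(n+3)/2\le L$ and $N=n+1$. For some $\lambda>0$, no inequality $d(\pi,\pi')\le{\rm const}\cdot\Delta_n$ holds on $\cP(L,2,\lambda)$.
\item[(ii)] Let $\alpha,a>0$. There is $c>0$ with the following property. For all large $L$ and all $n\le L^{1/2-\alpha}$, there are $N\le2\sqrt L$ and $\pi,\pi'\in\cP(L,2,c/L)$ with $d(\pi,\pi')\ge cL^{-1/4}$ and $\Delta_n\le L^{-a}$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{th_id}(i) and Theorem~\ref{th_stab}}

\begin{definition}
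An \emph{$(A,\varepsilon)$-statistic} for a set $\cK$ of tasks is a function $\Phi$ of $n$ paths, with values in the operators on a fixed finite-dimensional subspace of $\R\oplus\cH$, such that $\|\Phi\|\le A$ and
\[
\big\|\E_\xi\Phi-\chi(\xi)\,\bar\xi\otimes\bar\xi\big\|\le\varepsilon\qquad(\xi\in\cK)
\]
for some measurable function $\chi\ge1$. The dimension of that subspace is the \emph{size} of $\Phi$.
\end{definition}

The proof has three parts. Such a statistic determines the subspace, it exists for three paths, and a better one exists for $C\sqrt L$ paths. These are the following lemmas, which are proved in Appendix~\ref{app_proofs}.

\begin{lemma}\label{lem_pert}
Let $\Phi$ be an $(A,\varepsilon)$-statistic for $\cK$, with $\varepsilon\le1\le A$.
\begin{enumerate}
\item[(i)] If $\pi,\pi'\in\cP(L,R,\lambda)$ are carried by $\cK$, then
$\lambda\,d(\pi,\pi')\le\|\E_\pi\Phi-\E_{\pi'}\Phi\|+2\varepsilon$.
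\item[(ii)] If $\cK\subset\cK_{R,B}$ is compact and convex and $\eta\le1$, then $\Phi$ is an $(A,\varepsilon+A\sqrt n(RB)^C\eta)$-statistic for the points of $\cK_{R,B}$ within distance $\eta$ of $\cK$.
\end{enumerate}
\end{lemma}

In the next two lemmas, $\cW\subset\cH$ is a linear subspace of dimension at most $m$, and $0<\varepsilon\le1$.

\begin{lemma}\label{lem_three}
For $n=3$, there is an $(A,\varepsilon)$-statistic for $\cW\cap\cK_{R,B}$ of size at most $2m+1$, with $A=C_*B^2\log^{C_*}(2B/\varepsilon)$ and $C_*=C_*(m,R)$. If $b=0$ on $\cW$, the same holds for $n=2$.
\end{lemma}

\begin{lemma}\label{lem_sqrt}
For $n=68\lceil\sqrt m\rceil+2$, there is an $(A,\varepsilon)$-statistic for $\cW\cap\cK_{R,R}$ of size at most $m+1$, with $A=(mR)^C$.
\end{lemma}

To prove Theorem~\ref{th_stab}, let $\cW$ be the linear span of $\cM(\pi)\cup\cM(\pi')$, so that we may take $m=2L+2$. Lemma~\ref{lem_pert}(i) gives
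\begin{equation}
\lambda\,d(\pi,\pi')\le2A\Delta_n+2\varepsilon.
\label{eq_main}
\end{equation}
Part (i) follows from Lemma~\ref{lem_three} with $\varepsilon=\Delta_3$, or with $\varepsilon\to0$ if $\Delta_3=0$. Part (ii) follows from Lemma~\ref{lem_sqrt} with $\varepsilon\to0$, because $\Delta_n$ is nondecreasing in $n$.

To prove Theorem~\ref{th_id}(i), condition $\pi$ and $\pi'$ on $|b|\le B$. For all large $B$, the conditioned distributions have the original affine hulls and satisfy the second moment condition with a fixed $\lambda>0$. By the third moment assumption, their three-path laws are at distance $O(B^{-3})$. Equation~\eqref{eq_main} and Lemma~\ref{lem_three} with $\varepsilon=1/B$ give $d(\pi,\pi')=O(B\inv\log^{C_*}B)$, which tends to zero. The centered case with two paths follows from the last sentence of Lemma~\ref{lem_three}. \qed

\subsection{Proof of Theorem~\ref{th_id}(ii)}

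It suffices to take $N=2$, since further coordinates can follow the prior. Write
\[
U=\begin{pmatrix}a+c_1&c_2\\c_2&a-c_1\end{pmatrix}.
\]
Let $\theta$ be a uniform angle and $s$ an independent uniform sign. Let $\nu$ and $\nu'$ be the laws of $U$ for
\[
(a,c_1,c_2)=\tfrac14(\cos\theta,\ s,\ 0)\quad\text{and}\quad(a,c_1,c_2)=\tfrac14(0,\ s+\cos\theta,\ \sin\theta).
\]
Their affine hulls are the planes $\{c_2=0\}$ and $\{a=0\}$, and $\|U\|\le1/2$ under both. If $x$ has polar angle $\beta$, then $4x\T Ux/|x|^2$ equals $\cos\theta+s\cos2\beta$ in the first case and $\cos(\theta-2\beta)+s\cos2\beta$ in the second. These have the same law, so $\int e^{x\T Ux/2}d\nu=\int e^{x\T Ux/2}d\nu'$ for all $x$. Reweight both laws by $\det(\vI-U)^{-1/2}$ and normalize. The resulting mixtures of $\cN(0,\Sigma)$ coincide, which proves the claim about one centered path.

Now draw $U$ from either reweighted law, and then draw $\mu\sim\cN(0,(3\vI-\Sigma)/2)$. This defines admissible $\pi,\pi'$. Each hull is the product of $\R^2$ with the corresponding plane. Given $U$, the variables $(X_1+X_2)/\sqrt2$ and $(X_1-X_2)/\sqrt2$ are independent, with laws $\cN(0,3\vI)$ and $\cN(0,\Sigma)$. Hence $\PP^2_\pi=\PP^2_{\pi'}$. \qed

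\subsection{Proof of Theorem~\ref{th_low}}

Both parts use centered tasks on hyperplanes $\{\tr U={\rm const}\}$, which have dimension $N(N+1)/2-1$. With $T=\sum_kX_kX_k\T$, the density of $n$ paths is $p^n_U=\det(\vI-U)^{n/2}e^{\ip UT/2}$.

(i) Let $\pi$ be uniform on $\{\tr U=0,\ \hs U\le1/4\}$, a ball of dimension $n(n+3)/2$. On this ball, $p^n_U$ is a function of the traceless part $T_0$ of $T$. Since $N>n$, the positive semidefinite matrix $T$ is singular, and so $T=T_0-\lambda_{\min}(T_0)\vI$. Therefore the $L^1$ derivative
\[
\dot p=\frac{d}{dt}\Big|_{t=0}\int p^n_{U+t\vI}\,d\pi
\]
is also a function of $T_0$.

The functions $\int h(U)p^n_U\,d\pi$ with bounded $h$ are dense among the integrable functions of $T_0$. Indeed, a bounded $g(T_0)$ that annihilates them has $\E_Ug=0$ throughout the ball, and it vanishes by uniqueness of the Laplace transform. Since $\dot p$ has integral zero, for every $\eta>0$ there is a bounded $h$ with $\int h\,d\pi=0$ and $\|\dot p-\int hp^n_U\,d\pi\|_1\le\eta$.

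Let $\pi_t$ be the image of $(1-th)\pi$ under $U\mapsto U+t\vI$. For small $t>0$, both $\pi$ and $\pi_t$ lie in $\cP(L,2,\lambda)$, with $\lambda$ depending only on $n$. They satisfy $\Delta_n\le\eta t+o(t)$, while $d(\pi,\pi_t)\sim t\sqrt N$. As $\eta$ is arbitrary, (i) follows.

(ii) Fix an integer $j>\max(2,2a/\alpha)$. Here $c_*,C_*$ depend only on $j$. Let $N$ be the largest integer with $N(N+1)/2-1\le L$. Choose a monic polynomial $f$ of degree $j$ with distinct roots $\kappa_1,\dots,\kappa_j\in(0,1/(2j))$. Adding a small nonzero constant to $f$ gives roots $\kappa'_1,\dots,\kappa'_j$ in the same interval. By Newton's identities, the two sets of roots have equal power sums of every order below $j$. However, the sum $\sum_i(1+\kappa_i)\inv=-f'(-1)/f(-1)$ changes.

Let $K={\rm diag}(\kappa_1,\dots,\kappa_j,0,\dots,0)$, and let $\pi$ be the law of the centered task with $\Sigma=\vI+OKO\T$, where $O$ is a Haar orthogonal matrix. Define $K'$ and $\pi'$ in the same way. Then $\tr U=j-\sum_i(1+\kappa_i)\inv$ is constant under $\pi$, and it is a different constant under $\pi'$. The orthogonal group acts irreducibly on traceless symmetric matrices. So the traceless part of $U$ has mean zero and isotropic covariance, with eigenvalue at least $c_*/L$. It follows that $\pi,\pi'\in\cP(L,2,c_*/L)$, that their hulls are parallel hyperplanes, and that $d(\pi,\pi')\ge c_*/\sqrt N$.

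A Gaussian integral shows that the $L^2(\gamma^n)$ inner product of the two mixture densities is
\[
\E_O\det(\vI-KOK'O\T)^{-n/2}=\sum_{i\ge0}g_i(K,K'),
\]
where $g_i$ is homogeneous of degree $i$ in each argument. It is invariant under conjugation of either argument, so it depends only on power sums of order at most $i$. For $i<j$, it therefore takes the same value at $(K,K)$, $(K,K')$ and $(K',K')$.

Let $O_j$ be the upper left $j\times j$ block of $O$. The matrix $KOK'O\T$ has at most $j$ nonzero eigenvalues, all in $[0,\hs{O_j}^2/(4j)]$. The squared norm of each column of $O_j$ has the law ${\rm Beta}(j/2,(N-j)/2)$. Writing $(z)_i$ for the rising factorial, Jensen's inequality gives, for each of the three pairs,
\[
0\le g_i\le4^{-i}\,\frac{(nj/2)_i}{i!}\,\frac{(j/2)_i}{(N/2)_i}.
\]
For large $L$ we have $nj\le N$, and then $(nj/2)_i/(N/2)_i\le(3nj/N)^j$ for all $i\ge j$. Also $\sum_i4^{-i}(j/2)_i/i!=(4/3)^{j/2}$. The squared $L^2(\gamma^n)$ distance between the densities is thus at most $C_*(n/N)^j$. Hence $\Delta_n\le C_*L^{-\alpha j/2}\le L^{-a}$ for large $L$. \qed

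\section{Estimation of the subspace}

\subsection{Estimator}

Let $\fM$ be a family of affine subspaces of dimension at most $L$, and let $\cP_\fM$ be the set of $\pi\in\cP(L,R,\lambda)$ with $\cM(\pi)\in\fM$. We observe $I\ge2$ independent tasks with law $\PP^n_\pi$. The estimator has three steps.
\begin{enumerate}
\item Choose an $\eta$-net $\cM_1,\dots,\cM_{J}$ of $\fM$ in the metric $d$.
\item For each pair $(i,j)$, let $\Phi_{ij}$ be the statistic of Lemma~\ref{lem_three} or Lemma~\ref{lem_sqrt} for ${\rm span}(\cM_i\cup\cM_j)\cap\cK_{2R,2R}$, with $\varepsilon=1/I$. Discard unused paths, and let $\hat\Phi_{ij}$ be the average of $\Phi_{ij}$ over the tasks.
\item Choose $\hat\pi\in\cP_\fM$ that minimizes $\max_{i,j}\|\hat\Phi_{ij}-\E_{\hat\pi}\Phi_{ij}\|$ to within $1/I$, and return $\hat\cM=\cM(\hat\pi)$.
\end{enumerate}

\subsection{Convergence rates}

\begin{theorem}\label{th_rate}
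For every $N\le\infty$ and $\pi\in\cP_\fM$,
\[
\E\,d(\hat\cM,\cM(\pi))\le A_*\Big(\eta+\sqrt{\log(2J)/I}\Big).
\]
For $n\ge3$ one can take $A_*=C_*\log^{C_*}(2I)$ with $C_*=C_*(L,R,\lambda)$. For $n\ge C_0\sqrt L$ one can take $A_*=\lambda\inv(LR)^C$.
\end{theorem}

\begin{proof}
We may assume $\eta\le1/(CR^3)$, since $d\le1$. Let $\cM_i$ and $\cM_j$ be within $\eta$ of $\cM(\pi)$ and $\hat\cM$. For $\xi\in\cM(\pi)\cap\cK_{R,R}$, the projection $(t,\zeta)=\Pi_{\cM_i}\bar\xi$ is within $2R\eta$ of $\bar\xi$. So $\zeta/t\in\cM_i$ is within $CR^2\eta$ of $\xi$ and lies in $\cK_{2R,2R}$. The same holds for $\hat\cM$ and $\cM_j$. Both parts of Lemma~\ref{lem_pert} and the choice of $\hat\pi$ give
\[
\lambda\,d(\hat\cM,\cM(\pi))\le2\max_{k,l}\|\hat\Phi_{kl}-\E_\pi\Phi_{kl}\|+3/I+A(LR)^C\eta .
\]
The statistics have size at most $4L+5$ and norm at most $A$. By Hoeffding's inequality for their entries, the maximum has mean at most $CAL\sqrt{\log(2LJ)/I}$.
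\end{proof}

For $N<\infty$ and all subspaces of dimension at most $L$, we can take $\log J\le CLN^2\log(CL/\eta)$. With $n\ge C_0\sqrt L$, a number of tasks polynomial in $N,L,R,1/\lambda$ and the inverse accuracy is then sufficient. With $n\le L^{1/2-\alpha}$, no estimator has this property, because telling apart the two distributions of Theorem~\ref{th_low}(ii) takes at least of order $L^a$ tasks, for arbitrary $a$.

For $N=\infty$ and $s>0$, let $\fM_s$ consist of the subspaces of dimension at most $L$ whose lift has an orthonormal basis of vectors $(t,b,U)$ with
\[
\sum_ii^{2s}b_i^2+\sum_{i,j}\max(i,j)^{2s}U_{ij}^2\le R^2.
\]

\begin{corollary}
Fix $s,L,R$, $\lambda\le1/16$ and $n\ge3$. The minimax risk in $d$ over $\cP_{\fM_s}$ is at least $c_*I^{-s/(2s+2)}$ and at most $C_*I^{-s/(2s+2)}\log^{C_*}(2I)$. The logarithm can be omitted if $n\ge C_0\sqrt L$.
\end{corollary}

\begin{proof}
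The ellipsoid has metric entropy $O(\eta^{-2/s})$, and so does $\fM_s$. Take $\eta=I^{-s/(2s+2)}$ in Theorem~\ref{th_rate}.

For the lower bound, let $k=\lceil I^{1/(2s+2)}\rceil$ and $\delta=c_*k^{-s-1}$, where we may assume that $I$ is large. For signs $\omega_{ij}$ put
\[
U_\omega=e_1e_1\T+\delta\sum_{k<i<j\le2k}\omega_{ij}(e_ie_j\T+e_je_i\T).
\]
The uniform distribution on the two tasks $(0,\pm U_\omega/4)$ belongs to $\cP_{\fM_s}$. The Varshamov--Gilbert bound gives $e^{k^2/C}$ sign patterns at pairwise distance $d\ge\delta k/C$. By \eqref{eq_basic} and convexity, the KL divergence between any two data laws is at most $R^CnI\delta^2k^2$. Fano's inequality finishes the proof when $c_*$ is small.
\end{proof}

\subsection{Related works}

The smallest useful number of samples per task has been determined in other models. \citet{Vandermeulen2019} show that it is $2K-1$ for mixtures of $K$ arbitrary distributions. \citet{Aliakbarpour2023} show that it is $L+2$ for distribution-free, realizable learning of halfspaces over a shared $L$-dimensional linear representation. In Theorem~\ref{th_id} the number does not grow with $L$.

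Moment equations free of incidental parameters are studied by \citet{Amari1997} and \citet{Bonhomme2012}. Approximate versions are due to \citet{Dhaene2023} and \citet{Bonhomme2024}. \citet{Cui2026} bound the identification error of latent variable models with a flexible latent distribution as the number of observed variables grows. Lemma~\ref{lem_three} is an approximate moment equation whose bias can be made arbitrarily small with $n$ fixed.

Several of our tools are standard. Lemma~\ref{lem_stein} is a localized Malliavin integration by parts~\citep{Nualart2006}, closely related to score matching~\citep{Hyvarinen2005}. We use the flat-top kernels of \citet{Politis1999}, and the estimator follows the minimum distance method of \citet{Yatracos1985}. Theorem~\ref{th_low} uses the classical arguments of vanishing information and moment matching. The scale $\sqrt m$ in Lemma~\ref{lem_random} is known from the reflexivity of $m$-dimensional operator spaces~\citep{Li2001} and from learning structured matrices by matrix-vector queries~\citep{Amsel2025}. We prove the quantitative form that we need, for independent Gaussian vectors.

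\section{Conclusion}

For admissible task distributions, the subspace assumed by GP-PCA is identified by three paths per task and, in general, not by two. For bounded and nondegenerate task distributions, three paths give stability bounds independent of the ambient dimension. About $\sqrt L$ paths are needed, and suffice, to make these bounds polynomial in the rank.

These results are statistical, and we make no claim that the estimator can be computed efficiently. We also have not proved rates for paths observed with noise or at a few task-specific inputs.

\appendix

\section{Integration by parts and a random matrix lemma}

All dimensions in this appendix are finite. Let $\Lambda\ge\max(2,m)$, and let $Q_l=Q_{(b_l,U_l)}$, $1\le l\le m$, satisfy $|b_l|,\|U_l\|\le\Lambda$. Let $\Gamma_0\succeq0$ be a constant $m\times m$ matrix. Put
\begin{align*}
\Gamma(x)&=\Gamma_0+\big(\ip{\nabla Q_l}{\nabla Q_k}\big)_{l,k},\qquad \cL Q_l=\ip x{\nabla Q_l}-\tr U_l=Q_{(b_l,2U_l)},\\
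\sigma(x)&=\tr\Gamma+\tr\Gamma\inv+\sum_l(\cL Q_l)^2,
\end{align*}
with $\sigma=\infty$ where $\Gamma$ is singular. Fix a smooth $\tau_0$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty]$. Define
\[
\tau=\tau_0(\sigma/\Lambda),\qquad G=\tau\Gamma\inv,\qquad h_l=\sum_k\big(G_{lk}\,\cL Q_k-\ip{\nabla G_{lk}}{\nabla Q_k}\big).
\]

\begin{lemma}\label{lem_stein}
We have $\|G\|,|h|\le\Lambda^C$. If $x$ has a density proportional to $\exp(\sum_lw_lQ_l)$ with respect to $\gamma$, then
\[
\E[h+G\Gamma_0w]=(\E\tau)\,w.
\]
\end{lemma}

\begin{proof}
On the support of $\tau$, each of $|\nabla Q_l|^2$, $\|\Gamma\inv\|$ and $(\cL Q_l)^2$ is at most $2\Lambda$. Also
\[
\nabla\Gamma_{lk}=U_l\nabla Q_k+U_k\nabla Q_l,\qquad\nabla\cL Q_l=2\nabla Q_l-b_l.
\]
The chain rule now gives the bounds. The vector field $Y_l=\sum_kG_{lk}\nabla Q_k$ is smooth and bounded, and $h_l=\ip x{Y_l}-{\rm div}\,Y_l$. Integration by parts gives $\E h_l=\E\ip{Y_l}{\sum_kw_k\nabla Q_k}$. Hence $\E h=\E[G(\Gamma-\Gamma_0)]w$, and $G\Gamma=\tau\vI$.
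\end{proof}

\begin{lemma}\label{lem_random}
Let $\cW$ be a linear space of real symmetric $N\times N$ matrices of dimension at most $m$. Let $s=\lceil\sqrt m\rceil$, and let $Y_1,\dots,Y_{34s}$ be independent standard Gaussian vectors. With probability at least $3/4$,
\[
\hs U^2\le Cm^2\sum_k|UY_k|^2\qquad\text{for all }U\in\cW.
\]
\end{lemma}

\begin{proof}
We first show that $2s$ vectors control every $U\in\cW$ outside one subspace of dimension at most $2s$. Write $U(w)=\sum_lw_lU_l$ in an orthonormal basis of $\cW$. Put $Z_k=(Y_{2k-1}+{\rm i}Y_{2k})/\sqrt2$ for $k\le s$, and define a complex matrix $F$ by $Fw=(U(w)Z_k)_{k\le s}$. For $\rho>0$, let
\[
S=(F^*F+\rho\vI)\inv,\qquad T=FSF^*.
\]
Then $0\preceq T\preceq\vI$ and $\tr T\le m$.

We have $F=\sum_\alpha z_\alpha F_\alpha$, where the $z_\alpha$ are the coordinates of $Z_1,\dots,Z_s$ and the $F_\alpha$ are constant. Differentiation gives
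\[
\frac{\partial}{\partial\bar z_\alpha}\tr(SF^*F_\alpha)=\tr\big(SF_\alpha^*(\vI-T)F_\alpha\big).
\]
Put $H=\sum_\alpha F_\alpha^*(\vI-T)F_\alpha\succeq0$. The complex Gaussian identity $\E[z_\alpha g]=\E[\partial g/\partial\bar z_\alpha]$, summed over $\alpha$, yields
\[
\E\tr(SH)=\E\tr(SF^*F)\le m.
\]
So $H\preceq10m(F^*F+\rho\vI)$ with probability at least $9/10$.

Let $\bar T$ be the real part of the average of the $s$ diagonal $N\times N$ blocks of $T$. Then $0\preceq\bar T\preceq\vI$ and $\tr\bar T\le m/s\le s$. For real $w$ and $U=U(w)$, we have $w\T Hw=s\tr(U(\vI-\bar T)U)$. Let $P$ project onto the eigenvectors of $\bar T$ with eigenvalue above $1/2$. Its rank is at most $2s$, and on the event above,
\begin{equation}
s\hs{(\vI-P)U}^2\le20m\Big(\sum_{k\le2s}|UY_k|^2+\rho\hs U^2\Big)\qquad(U\in\cW).
\label{eq_first}
\end{equation}

Let $Y'$ be the matrix of the remaining $32s$ vectors, which is independent of $P$. A standard Gaussian $p\times q$ matrix with $p\le q$ has smallest singular value at least $\sqrt q-\sqrt p-t$, except with probability $e^{-t^2/2}$~\citep{Davidson2001}. With $t=3$, this gives $\hs{PUP}\le\hs{PUPY'}$ for all $U$, except with probability $e^{-9/2}$.

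The remainders $U'=U-PUP$ form a space of dimension at most $m$. By Markov's inequality for an orthonormal basis of this space, $\hs{U'Y'}^2\le320ms\hs{U'}^2$ for all of them, except with probability $1/10$. Symmetry of $U$ gives $\hs{U'}^2\le2\hs{(\vI-P)U}^2$. On the intersection of the three events, \eqref{eq_first} implies
\[
\hs U^2\le2\hs{UY'}^2+Cms\hs{(\vI-P)U}^2\le Cm^2\Big(\sum_k|UY_k|^2+\rho\hs U^2\Big).
\]
The constant $C$ does not depend on $\rho$, so we may choose $\rho=1/(2Cm^2)$.
\end{proof}

\section{Proofs of the lemmas}\label{app_proofs}

\subsection{Proof of Lemma~\ref{lem_pert}}

(i) Let $S=\int\chi\,\bar\xi\otimes\bar\xi\,d\pi$ and $\Pi=\Pi_{\cM(\pi)}$, and define $S',\Pi'$ from $\pi'$. Then $S$ has the same range as $\Pi$, and $S\succeq\lambda\Pi$. Since $(\vI-\Pi')S'=0$,
\[
\lambda\|(\vI-\Pi')\Pi\|\le\|(\vI-\Pi')S\|\le\|S-S'\|\le\|\E_\pi\Phi-\E_{\pi'}\Phi\|+2\varepsilon.
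\]
The same bound holds for $\|(\vI-\Pi)\Pi'\|$, and $\|\Pi-\Pi'\|$ is the larger of these two norms.

(ii) Let $\xi'$ be the point of $\cK$ nearest to $\xi$, and set $\chi(\xi)=\chi(\xi')$. Since $\chi(\xi')|\bar\xi'|^2\le A+\varepsilon\le2A$, we have $\chi(\xi')\|\bar\xi\otimes\bar\xi-\bar\xi'\otimes\bar\xi'\|\le6A\eta$. Equation~\eqref{eq_tv} bounds $\|\E_\xi\Phi-\E_{\xi'}\Phi\|$. \qed

\medskip
Part (ii) reduces Lemmas~\ref{lem_three} and~\ref{lem_sqrt} to finite $N$. Indeed, truncation of $(b,U)$ to the first $N$ coordinates is linear, preserves $\cK_{R,B}$, and converges uniformly to the identity on $\cW\cap\cK_{R,B}$. An $(A,\varepsilon/2)$-statistic for the truncated space is therefore an $(A,\varepsilon)$-statistic for $\cW\cap\cK_{R,B}$ when $N$ is large. From now on, $N<\infty$.

\subsection{Proof of Lemma~\ref{lem_three}}

Here $c_*,C_*$ depend only on $m$ and $R$. Let $\cW_1$ and $\cW_2$ be the spaces of the vectors $b$ and of the matrices $U$ that occur in $\cW$. Let $(U_l)$ be an orthonormal basis of $\cW_2$, and write $U=\sum_lw_lU_l$.

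Let $0<\delta\le1/3$. In Steps 1--3 we construct a function $\varphi=(\varphi_0,\varphi_1)$ of one path, with values in $\R\oplus\cW_2$, such that for every task in $\cW\cap\cK_{R,B}$ and $Z\sim\cN(0,\Sigma)$,
\begin{equation}
|\varphi|\le C_*\log^{C_*}(1/\delta),\qquad|\E\varphi(Z)-\chi_0(U)(1,U)|\le\delta,\qquad c_*\le\chi_0\le C_*.
\label{eq_one}
\end{equation}
If $\cW_2=\{0\}$, we simply take $\varphi=(1,0)$.

\medskip\noindent\textbf{Step 1: splitting the coordinates.}
Put $\eta=1/(512m^2R^4)$. Let $V_0$ be spanned by the eigenvectors of $\sum_lU_l^2$ with eigenvalue above $\eta$, so that $\dim V_0\le m/\eta$. Put $V_{j+1}=V_j+\sum_lU_lV_j$. For a subspace $V$ with projection $P_V$, write $U^V=P_VUP_V$.

The numbers $a_j=\sum_l\hs{U_l^{V_j}}^2$ are nondecreasing and at most $m$. So $a_{j+2}-a_j\le1/2$ for some $j\le4m$. Set
\[
V=V_j,\qquad E=V_{j+1},\qquad F=E^\perp.
\]
Then $\dim E\le C_*$ and $\|U_l^F\|^2\le\eta$. For $U\in\cW_2$ we have $UV\subset E$ and $UE\subset V_{j+2}$. The second inclusion gives $\hs U^2-\hs{U^F}^2\le\hs{U^{V_{j+2}}}^2$. By the Cauchy--Schwarz inequality, $\hs{U^{V_{j+2}}}^2-\hs{U^V}^2\le(a_{j+2}-a_j)\hs U^2$. Therefore
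\begin{equation}
\hs{U^V}^2+\hs{U^F}^2\ge\tfrac12\hs U^2\qquad(U\in\cW_2).
\label{eq_split}
\end{equation}

\medskip\noindent\textbf{Step 2: an exact identity on $F$.}
Write $Z=(e,y)\in E\oplus F$, and let $q_U(e,y)$ be its Lebesgue density. Conditionally on $e=0$, the vector $y$ is centered Gaussian on $F$ with precision $\vI-U^F$, and this law satisfies \eqref{eq_basic}. We apply Lemma~\ref{lem_stein} on $F$ with
\[
Q_l=Q_{(0,U_l^F)},\qquad\Gamma_0=\big(\ip{U_l^V}{U_k^V}\big)_{l,k}.
\]
Under the conditional law, \eqref{eq_split} gives $\E\Gamma\succeq\vI/(4R)$. Each entry of $\Gamma$ has variance at most $2R^2\hs{U_l^FU_k^F}^2\le2R^2\eta$. By Chebyshev's inequality, $\Gamma\succeq\vI/(8R)$ except with probability $128m^2R^4\eta=1/4$. The means of $\tr\Gamma$ and of $\sum_l(\cL Q_l)^2$ are at most $C_*$. Hence one choice $\Lambda=C_*$ gives $\E[\tau\mid e=0]\ge1/2$ for all tasks. The density of $e$ at $0$ lies between $c_*$ and $C_*$, and therefore so does
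\[
\chi_0(U)=\int_F\tau(y)\,q_U(0,y)\,dy.
\]

For $v\in V$, the vector $(\vI-U)v$ lies in $E$ and is orthogonal to $y$. It follows that
\[
q_U(v,y)=q_U(0,y)\exp\big(-\tfrac12\ip v{(\vI-U)v}\big).
\]
Let $D=(D_l)$ be the vector of differential operators $D_l=\ip{U_l^V}{\nabla_e^2}+\tr U_l^V$. The last display gives $(Dq_U)(0,y)=\Gamma_0w\,q_U(0,y)$. Lemma~\ref{lem_stein} now yields
\begin{equation}
\int_F\big[h(y)\,q_U(0,y)+G(y)\,(Dq_U)(0,y)\big]dy=\chi_0(U)\,w.
\label{eq_slice}
\end{equation}

\medskip\noindent\textbf{Step 3: replacing evaluation at $e=0$ by a kernel.}
Let $k$ be an even Schwartz function on $E$ whose Fourier transform lies in $[0,1]$ and equals $1$ on the unit ball. For $t\ge1$, put $k_t(e)=t^{\dim E}k(te)$ and
\[
\varphi(e,y)=\big(\tau(y)k_t(e),\ \ h(y)k_t(e)+G(y)(Dk_t)(e)\big).
\]
Then $|\varphi|\le C_*t^{\dim E+2}$. Given $y$, the vector $e$ is Gaussian with covariance at least $\vI/(2R)$. Its characteristic function is thus bounded in modulus by $e^{-|\omega|^2/(4R)}$. We move $D$ onto $q_U$ by integration by parts and apply Fourier inversion in $e$. Comparison with \eqref{eq_slice} gives
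\[
|\E\varphi(Z)-\chi_0(U)(1,w)|\le C_*\int_{|\omega|>t}(1+|\omega|^2)e^{-|\omega|^2/(4R)}d\omega\le C_*e^{-t^2/(8R)}.
\]
The choice $t=C_*\sqrt{\log(1/\delta)}$ proves \eqref{eq_one}. For centered tasks, a constant multiple of $\varphi(X_1)\otimes\varphi(X_2)$ with $\delta=\varepsilon/C_*$ is the required statistic.

\medskip\noindent\textbf{Step 4: the mean.}
From three paths, form
\[
\bar X=\frac{X_1+X_2+X_3}3,\qquad Z_1=\frac{X_1-X_2}{\sqrt2},\qquad Z_2=\frac{X_1+X_2-2X_3}{\sqrt6}.
\]
These are independent, with $\bar X\sim\cN(\mu,\Sigma/3)$ and $Z_1,Z_2\sim\cN(0,\Sigma)$. Let $P$ project onto $\cW_1$. Define a random linear map from $\R\oplus\cW_2$ to $\R\oplus\cW_1\oplus\cW_2$ by
\[
T(r,U')=\big(r,\ P(r\vI-U')\bar X,\ U'\big).
\]
Since $(\vI-U)\mu=b$, the vector $T(1,U)$ has mean $\bar\xi$. Its covariance is $\frac13P(\vI-U)P$, placed in the $\cW_1$ block. This covariance is affine in $U$, so it can be estimated and subtracted:
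\[
\Phi_0=T\varphi(Z_1)\otimes T\varphi(Z_2)-\tfrac13\varphi_0(Z_1)\,P\big(\varphi_0(Z_2)\vI-\varphi_1(Z_2)\big)P.
\]
The entries of $T$ are Gaussian or constant, with means at most $RB$ in absolute value and variances at most $R$. By \eqref{eq_one} and independence,
\[
\|\E_\xi\Phi_0-\chi_0(U)^2\,\bar\xi\otimes\bar\xi\|\le C_*B^2\delta.
\]
Replace $T$ by zero when $\|T\|>C_*(B+\log(1/\delta))$. This changes the expectation by at most $C_*B^2\delta$, and it bounds the statistic by $C_*B^2\log^{C_*}(1/\delta)$. Finally, divide by $c_*^2$ and take $\delta=\varepsilon/(C_*B^2)$. \qed

\subsection{Proof of Lemma~\ref{lem_sqrt}}

Split the paths into two groups of $n_1=34\lceil\sqrt m\rceil+1$. Let $(\xi_l)$ be an orthonormal basis of $\cW$. On one group, apply Lemma~\ref{lem_stein} with $Q_l=\sum_{k\le n_1}Q_{\xi_l}(X_k)$ and $\Gamma_0=0$. As a quadratic form in $\zeta=(b',U')\in\cW$,
\[
\Gamma(\zeta)=\sum_{k\le n_1}|b'+U'X_k|^2=n_1|b'+U'\bar X|^2+\sum_{k<n_1}|U'Y_k|^2.
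\]
Here $\bar X$ is the group mean, and the $Y_k$ are orthonormal contrasts of the paths. Under a task $\xi\in\cW\cap\cK_{R,R}$, the $Y_k$ are independent with law $\cN(0,\Sigma)$.

Let $\cW_2$ be the space of the matrices $U'$. Lemma~\ref{lem_random} for $\Sigma^{1/2}\cW_2\Sigma^{1/2}$, together with \eqref{eq_basic}, gives $\hs{U'}^2\le(mR)^C\Gamma(\zeta)$ for all $\zeta$, with probability at least $3/4$. By \eqref{eq_basic} and Markov's inequality, outside an event of probability $1/4$ we also have
\[
\tr\Gamma+\sum_l(\cL Q_l)^2\le(mR)^C,\qquad|U'\bar X|\le(mR)^C\hs{U'}\quad(U'\in\cW_2).
\]
Since $|b'|\le|b'+U'\bar X|+|U'\bar X|$, these bounds give $\Gamma\succeq(mR)^{-C}\vI$. Thus one choice $\Lambda=(mR)^C$ makes $\E_\xi\tau\ge1/2$ for every $\xi\in\cW\cap\cK_{R,R}$.

By Lemma~\ref{lem_stein}, the function $\varphi=(\tau,\sum_lh_l\xi_l)$ is bounded by $(mR)^C$ and has mean $(\E_\xi\tau)\bar\xi$. Let $\varphi^{(1)}$ and $\varphi^{(2)}$ be its values on the two groups. Then $\Phi=4\varphi^{(1)}\otimes\varphi^{(2)}$ has mean $\chi(\xi)\bar\xi\otimes\bar\xi$ with $\chi=4(\E_\xi\tau)^2\ge1$. \qed

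\end{document}
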